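# Heavy Momentum Locks Hessian Eigenvalues Together in Small Learning Rate SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Near a manifold of minimizers, the noise of SGD produces a slow drift. With learning rate $\eta$, momentum $\beta=1-\eta^\alpha$ is known to leave this drift unchanged when $\alpha<1$. This paper asks how heavier momentum behaves where two Hessian eigenvalues coincide. Such crossings have codimension two, and the slow flow of SGD typically misses them. We consider $1<\alpha<5/3$ and noise normal to the manifold, such as label noise. We prove that crossings satisfying an explicit open condition capture an open set of initializations within $O(1/\eta^2)$ steps. The two eigenvalues then stay locked together, and the iterates follow a flow projected onto the crossing set. At a stable rest point of that flow, the lock lasts $\exp(\Theta(\eta^{-(5-3\alpha)/2}))$ steps. In an explicit regression problem, SGD recovers the sparse ground truth while heavy momentum is held at a dense interpolant.

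## 1 Introduction

Stochastic gradient descent with momentum (SGDM) moves along a running average of noisy gradients. For a loss $L$, gradient noise $\xi_k$, learning rate $\eta$ and momentum $\beta$, its update is

$$m_{k+1}=\beta m_k+(1-\beta)\big(\nabla L(x_k)+\xi_k\big),\qquad x_{k+1}=x_k-\eta m_{k+1}.\tag{1}$$

When the minimizers of $L$ form a manifold $\Gamma$, the noise moves the iterates along $\Gamma$ over $O(1/\eta^2)$ steps. This motion decides which minimizer is learned (Blanc et al., 2020; Li et al., 2022).

Wang et al. (2024) measure the weight of the momentum by an index $\alpha$, with $1-\beta\asymp\eta^\alpha$. They prove that SGDM and SGD have the same limit on $\Gamma$ for $0<\alpha<1$. Their averaging argument identifies the rescaled covariance of the momentum with the covariance of the noise.

For $\alpha>1$ this identification fails. The iterates oscillate many times across $\Gamma$ before friction acts, and eigenvectors of the Hessian with different eigenvalues fall out of phase. Cowsik et al. (2022) computed the resulting drift by first sending the noise level to zero at fixed $(\eta,\beta)$. However, two directions with *equal* eigenvalues remain in phase. Heavy momentum therefore responds differently to the noise on the set where two eigenvalues cross. That set generically has codimension two (von Neumann and Wigner, 1929), which makes it tempting to ignore.

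> *Can a crossing of two Hessian eigenvalues decide which minimizer SGDM finds?*

**Main Contributions.** We show that it can. All results concern the discrete algorithm (1) at a fixed noise level, with $1<\alpha<5/3$. They cover two time horizons.

- **Regime I: $O(1/\eta^2)$ steps.** Under an explicit open condition, an open set of initializations reaches the crossing set and then slides along it (Theorem 3.3). The gap between the two eigenvalues stays $O(\eta^{(\alpha-1)/2})$, so momentum imposes an equality constraint on the spectrum. Outside degenerate cases, the sign of one inner product decides whether a crossing can hold the iterates (Proposition 3.4).
- **Regime II: stretched-exponential times.** At a stable rest point, the lock lasts $e^{\Theta(N)}$ steps, where $N=(1-\beta)^{3/2}\eta^{-5/2}$ (Theorem 4.1). We prove both the upper and the lower bound. The endpoint $\alpha=5/3$ is where $N$ stops diverging.

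Both results rest on an averaging theorem that resolves the shrinking neighborhood of the crossing and holds for $e^{cN}$ steps (Theorem 3.1). In Section 5, the lock prevents sparse recovery in a model with four parameters. Appendix A discusses related work, and Appendices B–E contain the proofs.

## 2 Preliminaries

**Assumption 2.1.** The loss $L:\mathbb R^d\to\mathbb R$ is smooth. The set $\Gamma$ is a smooth $(d-M)$-dimensional manifold of local minimizers with $L=0$, and $H(x)=\nabla^2L(x)$ has rank $M$ on $\Gamma$.

Let $\Phi(x)$ be the limit of gradient flow started at $x$. We use the following standard facts (Falconer, 1983; Katzenberger, 1991; Li et al., 2022). Near $\Gamma$, the map $\Phi$ is $C^3$ and $\partial\Phi\,\nabla L=0$. On $\Gamma$, $\partial\Phi$ is the orthogonal projection $\Pi$ onto the tangent space. Near a compact part of $\Gamma$,
$$\sqrt{L(x)}\asymp|\nabla L(x)|\asymp|x-\Phi(x)|\asymp\operatorname{dist}(x,\Gamma).$$

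Let $(\lambda_i,u_i)$ be orthonormal eigenpairs of $H(x)$ for $x\in\Gamma$. Differentiating $\partial\Phi\,\nabla L=0$ twice gives

$$(\lambda_i+\lambda_j)\,\partial^2\Phi[u_i,u_j]=-\Pi\,\partial^2(\nabla L)[u_i,u_j].\tag{2}$$

**Assumption 2.2 (Normal noise).** Given the past, the law of $\xi_k$ depends only on $x_k$. It has mean zero and smooth covariance $\Sigma(x_k)$. Locally uniformly near $\Gamma$, almost surely,
$$|\xi_k|\le C,\qquad|\partial\Phi(x_k)\xi_k|\le C\operatorname{dist}(x_k,\Gamma).$$

This holds for interpolating least squares with bounded label noise, with or without minibatches. It implies $\Pi\Sigma=0$ on $\Gamma$. The slow SDE of Li et al. (2022) and Wang et al. (2024, Theorem 4.5) then reduces to the ODE
$$\dot X=F_{\rm SGD}(X),\qquad F_{\rm SGD}=\tfrac12\partial^2\Phi[\Sigma].$$
If this ODE has a global solution, their theorems give $x_{\lfloor t/\eta^2\rfloor}\to X_t$ in probability, both for SGD and for SGDM with $0<\alpha<1$.

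**Definition 2.3 (Heavy momentum).** Fix $\alpha\in(1,5/3)$ and set
$$\delta=1-\beta=\eta^\alpha,\qquad\ell=\sqrt{\delta/\eta},\qquad N=\ell^3/\eta=\eta^{-(5-3\alpha)/2}.$$
We run (1) from $x_0\in\Gamma$ and $m_0=0$. As $\eta\to0$, we have $\ell\to0$ and $N\to\infty$.

In terms of the conventional step size $\gamma=\eta(1-\beta)$, this range is $\gamma^{5/8}\ll1-\beta\ll\gamma^{1/2}$. The scale $\ell$ is the smallest eigenvalue gap that the oscillation can resolve. In an eigenbasis of $H$, define

$$(\Sigma_\ell)_{ij}=\frac{2\ell^2(\lambda_i+\lambda_j)}{2\ell^2(\lambda_i+\lambda_j)+(\lambda_i-\lambda_j)^2}\,\Sigma_{ij},\qquad F_\ell=\tfrac12\partial^2\Phi[\Sigma_\ell],\tag{3}$$

with zero entries when $\lambda_i=\lambda_j=0$. This is the drift of Cowsik et al. (2022), written in our parametrization.

For $a\in\mathbb R^2$, write $[a]=\begin{pmatrix}a_1&a_2\\a_2&-a_1\end{pmatrix}$. Gradients of functions defined on $\Gamma$ are taken along $\Gamma$.

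**Assumption 2.4 (A conical crossing).** On an open set $\mathcal U\subset\Gamma$, two consecutive positive eigenvalues of $H$ are separated from the rest of the spectrum, and all other positive eigenvalues are simple. The invariant plane of the pair has a smooth orthonormal frame $U(x)\in\mathbb R^{d\times2}$. Define scalars $h,\sigma$ and vectors $a,b\in\mathbb R^2$ by
$$U^\top HU=hI+[a],\qquad U^\top\Sigma U=\sigma I+2h[b].$$
The $d\times2$ matrix $\nabla a$ has rank two on the *crossing set* $\mathcal C=\{x\in\mathcal U:a(x)=0\}$.

The two eigenvalues are $h\pm|a|$, and $b$ measures the anisotropy of the noise in their plane. Let $\sum'$ run over the other positive eigenvalues, and put
$$\bar\Sigma=\sigma UU^\top+\sum\nolimits'\Sigma_{jj}u_ju_j^\top,\qquad\bar F=\tfrac12\partial^2\Phi[\bar\Sigma].$$
By (2),

$$\bar F=-\frac{\sigma}{2h}\nabla h-\sum\nolimits'\frac{\Sigma_{jj}}{4\lambda_j}\nabla\lambda_j\ \text{ on }\mathcal C,\qquad F_0:=\lim_{\ell\to0}F_\ell=-\sum_{\lambda_j>0}\frac{\Sigma_{jj}}{4\lambda_j}\nabla\lambda_j\ \text{ off }\mathcal C.\tag{4}$$

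## 3 Capture by an Eigenvalue Crossing in $O(1/\eta^2)$ Steps

### 3.1 A Warm-Up Example: A Sink Between Two Nonvanishing Drifts

Take $x=(a,y)\in\mathbb R^2\times\mathbb R^2$ near the origin and
$$L=\tfrac12y^\top\big((1-a_1/5)I+[a]\big)y.$$
Let the noise act on $y$ with covariance $\begin{pmatrix}14&2\\2&6\end{pmatrix}$. Then $\Gamma=\{y=0\}$, and SGD moves past $a=0$ with velocity close to $(-1,-1)$. With $z=a/\ell$, the drift (3) is, to leading order,
$$\dot a=(1,0)-\frac{(2,1)+(2z_1+z_2)z}{1+|z|^2}.$$

For $|a|\gg\ell$, polar coordinates give $\dot r=-\cos\theta-\sin\theta$ and $r\dot\theta=-\sin\theta$. Almost every trajectory turns toward the positive $a_1$-axis and then runs into the origin. This outer field is even in $a$, so it would also allow the trajectory to leave along the negative axis. It does not by itself determine the outcome.

For $|a|\ll\ell$, the velocity is that of SGD. The trajectory is pushed out in the direction $(-1,-1)$, where the outer field turns it back. Both fields point into the sector $-7\pi/8\le\theta\le\pi/16$, so the trajectory cannot leave that sector. Neither field vanishes, but their mixture has a sink at $z=(1,-1)$.

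### 3.2 Main Results on Eigenvalue Locking

The trap in the example has width $\ell\to0$. To detect it, we must track the iterates more accurately than $\ell$.

**Theorem 3.1 (Tracking).** *Let Assumptions 2.1, 2.2 and 2.4 hold. For every compact $K\subset\mathcal U$ and every $\varepsilon>0$, there is $c>0$ such that the following holds for small $\eta$ and all $x_0\in K$. With probability at least $1-e^{-cN}$, there is a piecewise $C^1$ curve $Y$ in $\Gamma$, with $Y_0=x_0$, such that*
$$|\dot Y_t-F_\ell(Y_t)|\le\varepsilon,\qquad|x_{\lfloor t/\eta^2\rfloor}-Y_t|\le\varepsilon\ell$$
*until $Y$ leaves $K$ or $t=\eta^2e^{cN}$.*

These three assumptions remain in force below. Near $\mathcal C$, define
$$G=\nabla a^\top\nabla a,\qquad q=G^{-1}\nabla a^\top\bar F,\qquad p=G(q-b),\qquad Q(z)=G\big(|z|^2q-\langle b,z\rangle z\big).$$
By Lemma B.4, the velocity of $a$ under $F_\ell$ is

$$\nabla a^\top F_\ell=\frac{\ell^2h\,p+Q(a)}{\ell^2h+|a|^2}+O(|a|+\ell^2).\tag{5}$$

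The main term is a convex combination of the inner velocity $p$ and the outer velocity $Q(a/|a|)$. Let $e_\theta=(\cos\theta,\sin\theta)$, let $\perp$ denote rotation by $\pi/2$, and decompose
$$Q(e_\theta)=Q^{\rm rad}(\theta)\,e_\theta+Q^{\rm ang}(\theta)\,e_\theta^\perp.$$

**Definition 3.2.** A point of $\mathcal C$ is *capturing* if both of the following hold.

1. $D:=\langle q,b-q\rangle>0$.
2. The solution of $\theta'=Q^{\rm ang}(\theta)$ started at $\arg p$ converges to an angle $\theta_*$ with $(Q^{\rm ang})'(\theta_*)<0$ and $Q^{\rm rad}(\theta_*)<0$.

A point $x_0\in\mathcal U\setminus\mathcal C$ is *captured* if the solution of $\dot X=F_0(X)$ from $x_0$ reaches a capturing point at a finite time $t_0$, with $\arg a(X_t)\to\theta_*(X_{t_0})$ as $t\uparrow t_0$.

The second condition says that the outer field brings back whatever the inner field pushes out. Being capturing is an open condition on $(G,b,q)$.

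**Theorem 3.3 (Eigenvalue locking).**

*(a) Every capturing point lies in the closure of an open subset of $\Gamma$ that consists of captured points.*

*(b) Let $x_0$ be captured. Continue its trajectory $X$ after $t_0$ by*

$$\dot X=\Pi_{\mathcal C}\,\bar F(X),\tag{6}$$

*where $\Pi_{\mathcal C}$ is the orthogonal projection onto the tangent space of $\mathcal C$. Suppose that $X_t$ is capturing for all $t\in[t_0,T]$. Then*
$$\sup_{t\le T}\big|x_{\lfloor t/\eta^2\rfloor}-X_t\big|\to0\quad\text{in probability.}$$
*Moreover, there is $R$ such that for every $t_1\in(t_0,T]$, with probability tending to one,*
$$|a(\Phi(x_k))|\le R\ell\qquad\text{whenever }t_1\le k\eta^2\le T.$$

A smooth flow cannot map an open set into a set of codimension two at a fixed time, so the slow flow of SGD has no such behavior. When $M=2$, the right side of (6) equals $\Pi_{\mathcal C}F_{\rm SGD}$. In that case heavy momentum follows the slow flow of SGD subject to the constraint that the two eigenvalues agree.

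The next result describes which crossings can hold the iterates.

**Proposition 3.4.** *Let $x_*\in\mathcal C$, and evaluate $G,b,q,p,Q,D$ at $x_*$.*

*(a) If $D<0$, there is no lock. There is $C$ such that for every small fixed $\rho$ and every $|x_0-x_*|\le\rho$, with probability tending to one, $|a(\Phi(x_k))|\ge\rho$ at step $k=\lceil C\rho/\eta^2\rceil$.*

*(b) Suppose that $D>0$ and $\operatorname{tr}\partial Q((b-q)^\perp)\ne0$. Then a lock exists. There are $T>0$ and initial points $x_0(\eta)\to x_*$ such that, with probability tending to one, $|a(\Phi(x_k))|=O(\ell)$ for all $k\le T/\eta^2$.*

*(c) Suppose that $D>0$, that $Q^{\rm ang}$ has exactly two zeros on the circle, both simple, and that $Q^{\rm ang}(\arg p)\neq0$. Then $x_*$ is capturing, and the captured points contain an open set of Lebesgue density one at $x_*$.*

If $G$ is a multiple of the identity, then $Q^{\rm ang}(\theta)$ is proportional to $\langle q,e_\theta^\perp\rangle$. Part (c) then applies whenever $D>0$ and $b$ is not parallel to $q$.

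For label noise of equal variance on all samples, $\Sigma\propto H$. This gives $b=0$ and $D\le0$ on $\mathcal C$, so the most studied noise model has no capturing points. Section 5 shows that unequal variances suffice to create them.

## 4 The Lock Holds for $e^{\Theta(N)}$ Steps

Crossing the trap at the speed of the slow drift takes about $\ell/\eta^2$ steps, and the momentum is renewed every $1/\delta$ steps. An escape therefore needs about $\delta\ell/\eta^2=N$ consecutive atypical renewals. The next theorem shows that this count gives the correct exponent.

**Theorem 4.1 (Lifetime of the lock).** *Let $x_0$ be captured, and let $X_t$ be capturing for all $t\ge t_0$. Suppose that $X_t$ converges to a capturing point $x_*$ that is a linearly stable equilibrium of (6), and that $\operatorname{rank}\Sigma(x_*)=M$. Fix $r$ small, then $t_1$ and $R$ large. Let $\mathcal T$ be the first step $k\ge t_1/\eta^2$ at which $\Phi(x_k)$ fails to lie in*
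$$K_R=\{x\in\Gamma:\ |x-x_*|\le r,\ |a(x)|\le R\ell\}.$$
*Then there are constants $0<c<C$ such that*
$$\mathbb P\big(e^{cN}\le\mathcal T\le e^{CN}\big)\to1.$$

If $\dim\Gamma=2$, then $\mathcal C$ is discrete, and the hypotheses on $X$ hold for every captured $x_0$. The rank condition is used only for the upper bound. That bound concerns the first exit from $K_R$, after which the iterates may be captured again.

## 5 An Example from Sparse Regression

Consider the quadratically parametrized model $f_i(x)=\frac12\langle A_i,x\odot x\rangle$ on $\mathbb R^4$, with two samples
$$A_1=(4,0,2,1),\qquad A_2=(0,1,2,-1).$$
The ground truth is $x^\natural=(\sqrt{13},0,0,0)$, so the loss is
$$L=\tfrac12(f_1-26)^2+\tfrac12f_2^2.$$
At each step the two labels receive independent noise, uniform on $\{\pm1\}$ and $\{\pm2\}$ respectively. Let $\Gamma$ be the set of interpolants with positive coordinates, and let
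$$x_*=(1,\,4,\,\sqrt8,\,\sqrt{32})\in\Gamma.$$
At $x_*$, the tangent kernel $(\langle\nabla f_i,\nabla f_j\rangle)_{ij}$ equals $80I$.

**Theorem 5.1.**

*(a) For SGD, and for SGDM with $0<\alpha<1$, every $x_0\in\Gamma$ satisfies*
$$\lim_{t\to\infty}\lim_{\eta\to0}x_{\lfloor t/\eta^2\rfloor}=x^\natural,$$
*where the inner limit is in probability.*

*(b) Let $1<\alpha<5/3$. For every $x_0$ in an open subset of $\Gamma$ of density one at $x_*$, there are $c,C>0$ such that, with probability tending to one,*
$$|x_k-x_*|\le C\ell\qquad\text{for all }C/\eta^2\le k\le e^{cN}.$$

The conditions verified for (b) are open. The trap therefore survives small changes to the samples and the noise levels.

## 6 Conclusions

For $1<\alpha<5/3$, momentum can turn a coincidence of Hessian eigenvalues into an attractor. We have given a criterion for capture, identified the constrained motion that follows, and determined the order of the logarithm of its lifetime. The analysis assumes bounded normal noise, initialization on $\Gamma$ and a single crossing pair. It does not cover $\alpha\ge5/3$, where the momentum is no longer renewed many times during a passage through the trap.

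## A Related Works

**Momentum near a manifold of minimizers.** The use of $\Phi$ goes back to Katzenberger (1991) and Li et al. (2022). Our reduction of the drift to the covariance of the momentum follows Wang et al. (2024). Formula (3) is due to Cowsik et al. (2022). Their limit is taken at fixed $\ell$, where the drift is smooth, so it does not determine whether a fixed level of noise destroys a trap of vanishing width. The parameter $\ell^{-2}=\gamma/(1-\beta)^2$ also governs the deterministic analysis of Papazov et al. (2024). Andreyev et al. (2026) study constraints that momentum places on sharpness near the stability boundary, from which our regime is far away.

**Eigenvalue crossings.** Takens (1980) showed that crossings can make the limit of a strongly constrained Hamiltonian system non-unique. That setting has no friction or noise. Hartmann et al. (2026) include both, for linear constraints. Eigenvalues also coalesce when the largest one is minimized (Overton, 1988), but there a nonsmooth potential pulls toward the crossing from all sides. Our outer field is even in $a$, so each incoming ray is opposite an outgoing one. Damian et al. (2023) derive a different implicit spectral constraint, an upper bound on sharpness, at large learning rates.

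**Techniques.** Limit directions and sliding on discontinuity sets of codimension two were studied by Antali and Stépán (2018) and Cheesman et al. (2021). Drivas and Mailybaev (2021) distinguish trapping from expelling regularizations of a homogeneous singularity. We use their polar description, with the regularization supplied by the algorithm. Adding a cross term to the energy is standard for Langevin dynamics (Mattingly et al., 2002), as is bounding an escape probability by a change of measure (Freidlin and Wentzell, 1984). Our particular change of measure was suggested by the Hanle effect, in which a magnetic field depolarizes a degenerate pair of oscillators.

## B The Averaged Dynamics of SGDM

### B.1 Notation

Put $\omega=\eta\ell$, so that $\delta=\omega\ell$ and $\omega^2=\eta\delta$. Define
$$v_k=-m_k/\ell,\quad\nabla_k=\nabla L(x_k),\quad s_k^2=|\nabla_k|^2+|v_k|^2,\quad\phi_k=\Phi(x_k),\quad\pi_k=\partial\Phi(x_k)v_k.$$
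With $\Delta$ denoting a forward difference, (1) becomes

$$\Delta v_k=-\delta v_k-\omega\nabla_k-\omega\xi_k,\qquad\Delta x_k=\omega v_{k+1}.\tag{7}$$

Fix a compact set $K_0\subset\mathcal U$ and a closed set $K\subset K_0$, which may depend on $\eta$. Let
$$\tau=\tau(K)=\min\{k:\ \phi_k\notin K\text{ or }s_k>\ell\}.$$
A state near $K_0$ is *calm* if $s^2\le\eta\sqrt N$ and $|\pi|\le\ell^2/\sqrt N$. In this appendix the initial state may be any calm state. For $k\le\tau$, we have $s_k\le2\ell$, and $x_k$ lies within $O(\ell)$ of $K_0$.

For use in Appendix D, we allow a slightly biased noise. We keep the almost sure bounds of Assumption 2.2. For a constant antisymmetric matrix $\Omega$ and all $k<\tau$, we require

$$\mathbb E_k\xi_k=\ell\Omega v_k+o(\ell s_k),\qquad\mathbb E_k\xi_k\xi_k^\top=\Sigma(x_k)+o(1),\qquad\mathbb E_k\,\partial\Phi(x_k)\xi_k=o(s_k^2).\tag{8}$$

Here $\mathbb E_k$ conditions on the past, and $o(\cdot)$ is uniform as $\eta\to0$. SGDM itself satisfies (8) with $\Omega=0$.

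Constants $c,C$, and those implicit in $O(\cdot)$, do not depend on $\Omega$, on $K$, or on the accuracy $\varepsilon$ below. How small $\eta$ must be may depend on $\|\Omega\|$ and $\varepsilon$.

We use the following consequence of Hoeffding's lemma. If martingale differences satisfy $|\zeta_i|\le d_i$ with $d_i$ predictable, then

$$\mathbb P\Big(\big|\textstyle\sum\zeta_i\big|\ge u,\ \sum d_i^2\le w\Big)\le2e^{-u^2/(2w)}.\tag{9}$$

### B.2 Control of the Energy

Choose $c_0>0$ with $c_0\|\nabla^2L\|\le1/2$ near $K_0$, and set
$$\mathcal E_k=\eta^{-1}\Big(L(x_k)+\tfrac12|v_k|^2+c_0\ell\langle\nabla_k,v_k\rangle\Big)\asymp s_k^2/\eta.$$

**Lemma B.1.** *There are constants $c,\kappa,C,C_1>0$ such that for all $k$, $n$ and $u$:*

*(a) $\mathbb E[\mathcal E_k;\,k\le\tau]\le(1-c\delta)^k\mathcal E_0+C$.*

*(b) $\mathbb P(\mathcal E_k>u,\ k\le\tau)\le Ce^{\kappa(\mathcal E_0-u)}$.*

*(c) $\mathbb P\big(\sum_{k\le j<(k+n)\wedge\tau}\mathcal E_j>C_1n\big)\le Ce^{\kappa\mathcal E_0-n\delta}$.*

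*Proof.* For $k<\tau$, Taylor expansion of (7) gives the following, with the index $k$ omitted:
$$\begin{aligned}
\Delta L&=\omega\langle\nabla,v\rangle+O(\omega^2),\\
\Delta\tfrac12|v|^2&=-\delta|v|^2-\omega\langle\nabla,v\rangle-\omega\langle\xi,v\rangle+O(\omega^2),\\
\Delta\langle\nabla,v\rangle&=\omega\,v^\top\nabla^2L\,v-\omega|\nabla|^2-\delta\langle\nabla,v\rangle-\omega\langle\xi,\nabla\rangle+O(\omega^2).
\end{aligned}$$
Since $\omega\ell=\delta$, these combine to
$$\eta\,\Delta\mathcal E\le-c\delta s^2-\omega\langle\xi,v+c_0\ell\nabla\rangle+C\omega^2.$$
By (8) and $\langle\Omega v,v\rangle=0$, the middle term has conditional mean $o(\delta s^2)$. After decreasing $c$,
$$\mathcal E_{k+1}\le(1-2c\delta)\mathcal E_k+C\delta+\zeta_k',\qquad\mathbb E_k\zeta_k'=0,\qquad|\zeta_k'|\le C\sqrt{\delta\mathcal E_k}.$$
This proves (a). For small fixed $\kappa$, Hoeffding's lemma gives

$$\mathbb E_ke^{\kappa\mathcal E_{k+1}}\le\exp\big(\kappa(1-c\delta)\mathcal E_k+C\delta\big)\quad\text{on }\{k<\tau\}.\tag{10}$$

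By Jensen's inequality, $I_k=\mathbb E[e^{\kappa\mathcal E_k};k\le\tau]$ satisfies $I_{k+1}\le e^{C\delta}I_k^{1-c\delta}$. Hence $I_k\le Ce^{\kappa\mathcal E_0}$, which proves (b).

By (10), the process
$$\mathbf 1_{k\le\tau}\exp\Big(\kappa\mathcal E_{j\wedge\tau}+\sum_{k\le i<j\wedge\tau}(\kappa c\delta\,\mathcal E_i-C\delta)\Big),\qquad j\ge k,$$
is a supermartingale with initial mean $I_k$. Markov's inequality at $j=k+n$ proves (c), with $C_1=(C+1)/(\kappa c)$. ∎

### B.3 Averaging

Fix $\varepsilon\in(0,1)$ and let $n=\lceil\varepsilon\ell/\eta^2\rceil$, so that $n\delta\ge\varepsilon N$. For the window $k\le j<k+n$, define
$$V=\frac1{n\eta}\sum_jv_jv_j^\top,\qquad B=\frac1{n\eta}\sum_j\nabla_jv_j^\top,\qquad A=\frac1{n\eta}\sum_j\nabla_j\nabla_j^\top.$$
In this subsection, functions on $\Gamma$ are evaluated at $\phi_k$ unless another argument is shown.

**Lemma B.2.** *There is $c_\varepsilon>0$ such that, with probability at least $1-e^{-c_\varepsilon N}$, the following hold for every $k<\tau$ with $k\le e^{c_\varepsilon N}$.*

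*(i) For $k\le j\le(k+n)\wedge\tau$, we have $s_j\le C\varepsilon\ell^{3/2}$ and $|x_j-\phi_k|\le C\varepsilon\ell$.*

*(ii) If $k+n\le\tau$, then $V,B,A=O(1)$, $\Pi B=O(\varepsilon\ell)$, and*

$$\phi_{k+n}-\phi_k=n\eta^2\big(\partial^2\Phi[V]+O(\varepsilon)\big),\tag{11}$$

$$2V+\Omega V-V\Omega+\ell^{-1}(B+B^\top)=\Sigma+O(\varepsilon),\tag{12}$$

$$\ell^{-1}(HB^\top+BH)=O(\varepsilon),\tag{13}$$

$$\ell^{-1}(HV-A)=B-B\Omega+O(\varepsilon).\tag{14}$$

*Proof.* **Step 1: the tangential velocity.** Expand $\partial\Phi(x_{j+1})v_{j+1}$ around $x_j$. Using $\partial\Phi\,\nabla L=0$ and (8), we obtain for $j<\tau$

$$\pi_{j+1}=(1-\delta)\pi_j+\omega\eta\chi_j+\omega\zeta_j,\qquad\chi_j=\eta^{-1}\partial^2\Phi(x_j)[v_j,v_j]+o(1+\mathcal E_j).\tag{15}$$

Here $\tilde\xi_j=\xi_j-\mathbb E_j\xi_j$ and $\zeta_j=-\partial\Phi(x_j)\tilde\xi_j$. Replacing $v_{j+1}$ by $v_j$ in the quadratic term changes $\chi_j$ by $O(\omega\ell/\eta)=O(\ell^2)$. We have $|\chi_j|\le C(1+\mathcal E_j)$, and Assumption 2.2 gives $|\zeta_j|\le C\sqrt{\eta\mathcal E_j}$.

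**Step 2: the good event.** We require $\mathcal E_j\le\varepsilon^2N$ at every relevant step $j\le\tau$. We also require $\sum\mathcal E_j\le C_1n$ on every window, truncated at $\tau$. Since $\mathcal E_0=O(\sqrt N)$, Lemma B.1 bounds each failure probability by $Ce^{-c\varepsilon^2N}$.

We further require each of the following martingale sums, stopped at $\tau$, to be entrywise below its threshold. The middle column holds on the event just described.

| Sum | Bound on $\sum d_i^2$ | Threshold |
|---|---|---|
| $\omega\sum_{i<j}(1-\delta)^{j-1-i}\zeta_i$ | $C\eta^2N=C\ell^6/N$ | $\varepsilon^2\ell^2$ |
| $\eta\sum_{k\le i<j}\zeta_i$, for $j\le k+n$ | $C\eta^3n\le C\ell^4/N$ | $\varepsilon^2\ell$ |
| $\frac1{n\omega}\sum\tilde\xi_iv_i^\top$ and $\frac1{n\omega}\sum\nabla_i\tilde\xi_i^\top$, over a window | $C/(\varepsilon N)$ | $\varepsilon$ |
| $\frac1n\sum(\xi_i\xi_i^\top-\mathbb E_i\xi_i\xi_i^\top)$, over a window | $C/n\le C/(\varepsilon N)$ | $\varepsilon$ |

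By (9), each requirement adds a failure probability of at most $Ce^{-c\varepsilon^4N}$. Since $\log n=o(N)$, a union bound gives the stated probability when $c_\varepsilon$ is small. We work on this event from now on.

**Step 3: the displacement.** The energy bound gives $s_j\le C\varepsilon\sqrt{\eta N}=C\varepsilon\ell^{3/2}$. Unrolling (15) and using $\omega\eta/\delta=\ell^2/N$ gives $|\pi_j|\le C\varepsilon^2\ell^2$.

Next, $\Delta\phi_i=\omega\pi_{i+1}+O(\omega^2\ell^2)$, and (15) can be rewritten as
$$\omega\pi_i=-\ell^{-1}\Delta\pi_i+\eta^2\chi_i+\eta\zeta_i.$$
Summing yields
$$\phi_j-\phi_k=\eta^2\sum_{k\le i<j}\chi_i+O(\varepsilon^2\ell),\qquad j\le(k+n)\wedge\tau.$$
The right side is $O(\varepsilon\ell)$, and $|x_j-\phi_j|\le Cs_j$. This proves (i). Replacing $\partial^2\Phi(x_i)$ by $\partial^2\Phi(\phi_k)$ in $\chi_i$ then proves (11).

**Step 4: the second moments.** The bound $\sum\mathcal E_j\le C_1n$ gives $V,B,A=O(1)$. By (i), $\nabla^2L=H+O(\varepsilon\ell)$ on a ball containing all $x_j$ and $\phi_j$ of the window. Hence
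$$\nabla_j=(H+O(\varepsilon\ell))(x_j-\phi_j),\qquad\Delta\nabla_j=\omega Hv_j+O(\varepsilon\delta s_j+\omega^2).$$
The first identity and $\Pi H=0$ give $\Pi B=O(\varepsilon\ell)$. The second identity and (7) give the following, with errors $O(\varepsilon\delta s_j^2)+o(\omega^2)$:
$$\begin{aligned}
\Delta(vv^\top)&=-2\delta vv^\top-\omega(\nabla v^\top+v\nabla^\top)-\omega(\xi v^\top+v\xi^\top)+\omega^2\xi\xi^\top,\\
\Delta(\nabla\nabla^\top)&=\omega(Hv\nabla^\top+\nabla v^\top H),\\
\Delta(\nabla v^\top)&=\omega Hvv^\top-\omega\nabla\nabla^\top-\delta\nabla v^\top-\omega\nabla\xi^\top.
\end{aligned}$$
Sum over the window and divide by $n\omega^2=n\delta\eta$. The left sides telescope to $O(\varepsilon^2N/(n\delta))=O(\varepsilon)$, and the errors contribute $O(\varepsilon)$. By Step 2 and (8),
$$\frac1{n\omega}\sum\xi v^\top=\Omega V+O(\varepsilon),\qquad\frac1{n\omega}\sum\nabla\xi^\top=-B\Omega+O(\varepsilon),\qquad\frac1n\sum\xi\xi^\top=\Sigma+O(\varepsilon).$$
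The three identities become (12), (13) and (14). ∎

Let $J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$.

**Lemma B.3.** *In the situation of Lemma B.2(ii), the following hold.*

*(a) If $\Omega=0$, then $V=\frac12\Sigma_\ell+O(\varepsilon)$.*

*(b) Fix $\mu,R\ge1$. If $\Omega=\mu UJU^\top+o(1)$ and $|a|\le R\ell$, then $V=\frac12\bar\Sigma+O(\varepsilon+R/\mu)$ for small $\eta$.*

*Proof.* Work in an eigenbasis of $H$. For a pair of indices $i,j$, put
$$m=\lambda_i+\lambda_j,\qquad\nu=\frac{\lambda_i-\lambda_j}{\ell},\qquad S^+=\frac{B_{ij}+B_{ji}}{\ell},\qquad S^-=B_{ij}-B_{ji}.$$
Equation (13) reads

$$mS^+=\nu S^-+O(\varepsilon).\tag{16}$$

If $m=0$, the bound on $\Pi B$ gives $S^+=O(\varepsilon)$. Otherwise $m\ge c$.

(a) Equation (12) and the antisymmetric part of (14) give
$$2V_{ij}+S^+=\Sigma_{ij}+O(\varepsilon),\qquad\nu V_{ij}=S^-+O(\varepsilon).$$
If $m=0$, then $\Sigma_{ij}=0$ and $V_{ij}=O(\varepsilon)$. Otherwise, eliminating $S^\pm$ with (16) gives
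$$(2m+\nu^2)V_{ij}=m\Sigma_{ij}+O\big(\varepsilon(1+|\nu|)\big).$$
Since $1+|\nu|\le C(2m+\nu^2)$, this proves (a) uniformly in the eigenvalue gap.

(b) By Assumption 2.4, there are three kinds of entries.

- If $|\lambda_i-\lambda_j|\ge c$, the antisymmetric part of (14) gives $V_{ij}=O(\mu\ell)=o(1)$.
- Suppose that $\lambda_i=\lambda_j$ and neither index belongs to the crossing pair. Then $S^+=O(\varepsilon)$, and the corresponding entry of $\Omega V-V\Omega$ is $o(1)$. Thus (12) gives $V_{ij}=\frac12\Sigma_{ij}+O(\varepsilon)$.
- On the crossing pair, $|\nu|\le2R$. By (16), $S^+=O(R)$, and $S^+=O(\varepsilon)$ on the diagonal. Let $V'=U^\top VU$. The trace of this block of (12) gives $\operatorname{tr}V'=\sigma+O(\varepsilon)$. The whole block gives $\|JV'-V'J\|=O(R/\mu)$. This commutator has twice the norm of the traceless part of $V'$.

Together these cases prove (b). ∎

### B.4 The Drift Near a Crossing

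**Lemma B.4.** *On compact subsets of $\mathcal U$, the field $F_\ell$ is tangent to $\Gamma$, is bounded uniformly in $\ell$, and satisfies*
$$|F_\ell(x)-F_\ell(x')|\le C|x-x'|/\ell+C\ell^2.$$
*Moreover,*

$$F_\ell=\bar F-\nabla a\,w_\ell+O(|a|+\ell^2),\qquad w_\ell=\frac{\ell^2h\,b+\langle b,a\rangle a}{\ell^2h+|a|^2}.\tag{17}$$

*Off $\mathcal C$, $F_\ell\to F_0$ locally uniformly, and (17) also holds for $\ell=0$.*

*Proof.* Tangency follows from (2) and $\Pi\Sigma=0$. The factor in (3) is $O(\ell^2)$ between separated eigenvalues. Between the two members of the pair it equals $\ell^2h/(\ell^2h+|a|^2)$. For $a\ne0$, the part of $[b]$ that is diagonal in the eigenbasis of $[a]$ is $[\langle b,a\rangle a/|a|^2]$. Therefore
$$\Sigma_\ell=\bar\Sigma+2h\,U[w_\ell]U^\top+O(\ell^2).$$
The function $w_\ell$ is bounded and $C/\ell$-Lipschitz. This proves every claim except (17).

On $\mathcal C$ we have $HU=hU$, and $U^\top U=I$ everywhere. The derivatives of $U$ therefore cancel when $U^\top HU$ is differentiated at a point of $\mathcal C$. For fixed $w\in\mathbb R^2$, (2) then gives
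$$h\,\partial^2\Phi\big[U[w]U^\top\big]=-\tfrac12\nabla\operatorname{tr}([a][w])=-\nabla a\,w\quad\text{on }\mathcal C.$$
Both sides are locally Lipschitz in $x$, and $\operatorname{dist}(x,\mathcal C)\le C|a(x)|$ near $\mathcal C$. This proves (17). ∎

Multiplying (17) by $\nabla a^\top$ gives (5).

*Proof of Theorem 3.1.* Apply Lemma B.2 with $\Omega=0$ to a compact neighborhood of $K$. Consider the windows starting at multiples of $n$. If $k<\tau$ and $\phi_k\in K$, part (i) shows that $\tau>k+n$. On this window, let $Y$ be the image under $\Phi$ of the segment from $\phi_k$ to $\phi_{k+n}$, traversed at constant speed during $[k\eta^2,(k+n)\eta^2]$.

Along the segment, $\partial\Phi=\Pi(\phi_k)+O(\ell)$. By (11), Lemma B.3(a) and Lemma B.4,
$$\dot Y_t=F_\ell(\phi_k)+O(\varepsilon)=F_\ell(Y_t)+O(\varepsilon).$$
Part (i) also gives $|x_{\lfloor t/\eta^2\rfloor}-Y_t|=O(\varepsilon\ell)$. The constants do not depend on $\varepsilon$, so rescaling $\varepsilon$ completes the proof. ∎

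## C Capture and Sliding

Near a capturing point, the triple $(G,b,q)(x)$ still satisfies the two conditions of Definition 3.2. Since $\theta_*$ is a simple zero, it extends to a $C^1$ function $\theta_*(x)$.

### C.1 Reaching the Crossing

**Lemma C.1.** *Let $x_*$ be capturing, and let $I$ be a compact arc in the basin of $\theta_*$ for $\theta'=Q^{\rm ang}(\theta)$. Then every $x_0\notin\mathcal C$ sufficiently close to $x_*$ with $\arg a(x_0)\in I$ is captured.*

*Proof.* Enlarge $I$ so that $\theta_*$ is an interior point. Choose an arc $I'\subset I$ around $\theta_*$ on which $Q^{\rm rad}$ and $(Q^{\rm ang})'$ are at most $-2c$.

Along the flow of $F_0$, write $a=re_\theta$ and change time by $ds=dt/r$. By (5) with $\ell=0$,
$$\frac{d\log r}{ds}=Q^{\rm rad}(X,\theta)+O(r),\qquad\frac{d\theta}{ds}=Q^{\rm ang}(X,\theta)+O(r),\qquad\Big|\frac{dX}{ds}\Big|\le Cr.$$
While $X$ remains in a small ball around $x_*$, the angle enters $I'$ in bounded time $s$ and stays there. Hence $r(s)\le Cr(0)e^{-cs}$. The total displacement is $O(r(0))$, so $X$ does remain in the ball.

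It follows that $X$ reaches a capturing point at time $t_0=\int_0^\infty r\,ds<\infty$. The right side of the angular equation converges uniformly to $Q^{\rm ang}(X_{t_0},\cdot)$, which is strictly decreasing on $I'$. Therefore $\theta\to\theta_*(X_{t_0})$. ∎

This proves Theorem 3.3(a).

### C.2 An Invariant Cone

**Lemma C.2.** *Let $\mathcal D$ be a compact set of capturing points. There are a neighborhood $\mathcal O$ of $\mathcal D$ in $\Gamma$, constants $\varepsilon_1,c,C,R_1>0$, and closed cones $\mathcal K(x)\subset\mathbb R^2$ containing $e_{\theta_*(x)}$ in their interiors, with the following property for small $\ell$.*

*Let $Y$ be a piecewise $C^1$ curve in $\mathcal O$ with $|\dot Y-F_\ell(Y)|\le\varepsilon_1$ and $a(Y_{t'})\in\mathcal K(Y_{t'})$. Then for $t\ge t'$,*
$$|a(Y_t)|\le\max\big\{R_1\ell,\ C|a(Y_{t'})|-c(t-t')\big\}.$$

*Proof.* Since $Q^{\rm ang}(\theta+\pi)=-Q^{\rm ang}(\theta)$, the angular flow from $\arg p(x)$ to $\theta_*(x)$ traces an arc of length less than $\pi$. Extend this arc by a small fixed angle at each end, and let $\mathcal K(x)$ be the cone over it. By compactness, the extension and $\mathcal O$ can be chosen so that the arc still has length less than $\pi$ and

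$$(\theta-\theta_*)\,Q^{\rm ang}(\theta)\le-c(\theta-\theta_*)^2\quad\text{on the arc.}\tag{18}$$

*Invariance.* Let $n_1(x),n_2(x)$ be the inward unit normals to the two edges. They are $C^1$ in $x$. Because $p$ is interior to the cone, $\langle n_i,p\rangle\ge c$. By (18), $\langle n_i,Q(e)\rangle\ge c$ for the unit vector $e$ on edge $i$.

Suppose that $a(Y_t)$ lies on edge $i$, possibly at the apex. Then (5) bounds the right derivative from below:
$$\frac d{dt}\langle n_i(Y_t),a(Y_t)\rangle\ge c-C(\varepsilon_1+|a|+\ell^2).$$
This is positive when $\varepsilon_1$ and $\mathcal O$ are small. Hence $a(Y_t)\in\mathcal K(Y_t)$ for all $t\ge t'$.

*Contraction.* On the cone, put
$$W=|a|\exp\big(\Lambda(\theta-\theta_*(Y))^2\big).$$
By (18) and $Q^{\rm rad}(\theta_*)<0$, we can fix $\Lambda$ so large that
$$Q^{\rm rad}+2\Lambda(\theta-\theta_*)Q^{\rm ang}\le-2c$$
on the arc, with a new constant $c>0$. When $|a|\ge R_0\ell$, equation (5) gives
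$$\dot a=Q(e_\theta)+O(R_0^{-2}+\varepsilon_1+|a|+\ell^2).$$
The motion of $\theta_*(Y)$ adds $O(|a|)$ to $\dot W$. Choose $R_0$ large and shrink $\varepsilon_1$ and $\mathcal O$. Then $\dot W\le-c$ whenever $|a|\ge R_0\ell$. The claim follows from $|a|\le W\le C|a|$. ∎

### C.3 Main Results

*Proof of Theorem 3.3(b).* Apply Lemma C.2 to $\mathcal D=\{X_t:t_0\le t\le T\}$. Let $Y$ be the curve of Theorem 3.1 for a compact neighborhood of $\{X_t:t\le T\}$.

Fix a small $\rho>0$ and put $t'=t_0-\rho$. Then $|X_{t'}-X_{t_0}|\le C\rho$. Because $x_0$ is captured, $a(X_{t'})$ is interior to $\mathcal K(X_{t'})$.

On $[0,t']$, the path $X$ avoids $\mathcal C$. Near this part of the path, $F_0$ is Lipschitz and $F_\ell\to F_0$ uniformly. By Grönwall's inequality, we can choose $\varepsilon\le\min\{\rho,\varepsilon_1\}$ such that, for small $\eta$,
$$\sup_{t\le t'}|Y_t-X_t|\le\rho,\qquad a(Y_{t'})\in\mathcal K(Y_{t'}).$$
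While $Y$ stays near $\mathcal D$, Lemma C.2 gives

$$|a(Y_t)|\le\max\{R_1\ell,\ C\rho-c(t-t')\}.\tag{19}$$

Let $\Psi$ be the nearest-point projection onto $\mathcal C$. On $\mathcal C$, we have $\partial\Psi=\Pi_{\mathcal C}$ and $\Pi_{\mathcal C}\nabla a=0$. The term containing $w_\ell$ in (17) therefore drops out, leaving

$$\frac d{dt}\Psi(Y_t)=(\Pi_{\mathcal C}\bar F)(\Psi(Y_t))+O\big(\varepsilon+|a(Y_t)|+\ell^2\big).\tag{20}$$

By (19), (20) and Grönwall's inequality, $|Y_t-X_t|\le C(\rho+\ell)$ up to time $T$, with $C$ independent of $\rho$. For small $\rho$, this also shows that $Y$ stays near $\mathcal D$, as required. Since $\rho$ is arbitrary, the convergence follows.

Finally, choose $\rho$ so that $C\rho\le c(t_1-t_0)$ in (19). Then $|a(Y_t)|\le R_1\ell$ on $[t_1,T]$. Since $|\phi_k-Y_{k\eta^2}|\le C\varepsilon\ell$, the bound on the gap holds with $R=R_1+1$ when $\varepsilon$ is small. ∎

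*Proof of Proposition 3.4.* (a) The vector $w_\ell$ is a convex combination of $b$ and a vector $\langle b,e_\theta\rangle e_\theta$. Both lie on the circle with diameter $[0,b]$. Since
$$|q-b/2|^2-|b/2|^2=-D>0,$$
the point $q$ lies outside the corresponding disc. By separation, there is $u\in\mathbb R^2$ with $\langle u,G(q-w)\rangle\ge2$ for every $w$ in the disc.

For small $\varepsilon$, (17) and continuity give $\frac d{dt}\langle u,a(Y_t)\rangle\ge1$ in a fixed ball around $x_*$. The claim follows because $|a(x_0)|=O(\rho)$ and $Y$ has bounded speed.

(b) Put $z=\pm(b-q)^\perp/\sqrt D$. Use the orthonormal basis whose first vector points along $z$ and whose second points along $b-q$. In this basis,
$$b_1=q_1,\qquad q_2=D/|b-q|>0,\qquad b_2>q_2.$$
Direct substitution gives $p+Q(z)=0$ and
$$G^{-1}\partial Q(z)=2qz^\top-zb^\top-\langle b,z\rangle I=|z|\begin{pmatrix}0&-b_2\\2q_2&-q_1\end{pmatrix}.$$
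Thus $\det\partial Q(z)>0$. The trace of $\partial Q(z)$ is nonzero and odd in $z$. One choice of sign therefore gives a linearly stable zero $z_*$ of
$$Z(z)=\frac{p+Q(z)}{1+|z|^2}.$$
A quadratic Lyapunov function provides a small ellipse around $z_*$ on whose boundary $Z$ points strictly inward.

Let $\ell_*=\ell\sqrt{h(x_*)}$, and choose $x_0=x_*+O(\ell)$ with $a(x_0)=\ell_*z_*$. By (5), $z_t=a(Y_t)/\ell_*$ satisfies
$$\ell_*\dot z_t=Z(z_t)+O(\varepsilon+|Y_t-x_*|+\ell^2).$$
For small $\varepsilon$, it stays in the ellipse as long as $Y$ stays in a small fixed ball around $x_*$. This lasts for a time $T>0$ independent of $\eta$.

(c) In complex notation,
$$G^{-1}Q(e_\theta)=q-\tfrac12b-\tfrac12\bar b\,e^{2i\theta}.$$
Because $D>0$, this curve has winding number two around the origin. The positive definite matrix $G$ preserves the winding number. Hence $Q^{\rm rad}+iQ^{\rm ang}=e^{-i\theta}Q(e_\theta)$ has winding number one.

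This last curve crosses the real axis exactly twice, so its downward crossing lies on the negative half-axis. That crossing is an angle $\theta_*$ with $(Q^{\rm ang})'(\theta_*)<0$ and $Q^{\rm rad}(\theta_*)<0$. Its basin is the circle with $\theta_*+\pi$ removed, which contains $\arg p$. Thus $x_*$ is capturing.

The arc in Lemma C.1 can now omit an arbitrarily small set of directions. Since $a$ is part of a coordinate system at $x_*$, the density claim follows. ∎

## D The Dynamics of SGDM in $e^{\Theta(N)}$ Time

This appendix proves Theorem 4.1.

### D.1 The Lower Bound

Let $\mathcal D$ be the union of $\{X_t:t\ge t_0\}$ and a small closed ball around $x_*$ in $\mathcal C$. This is a compact set of capturing points.

By linear stability, a quadratic Lyapunov function for (6) has a sublevel set $\mathcal S\subset\mathcal D$ within distance $r/2$ of $x_*$. The field (6) points strictly inward on the boundary of $\mathcal S$ in $\mathcal C$. If $\mathcal C$ is discrete, take $\mathcal S=\{x_*\}$. For large $t_1$, the point $X_{t_1}$ is interior to $\mathcal S$ in $\mathcal C$.

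Repeat the proof of Theorem 3.3(b) with $\rho$ and $\varepsilon$ small. It gives $\Psi(Y_{t_1})\in\mathcal S$. After $t_1$, inequality (19) gives $|a(Y_t)|\le R_1\ell$. The error in (20) is then $O(\varepsilon+\ell)$, so $\Psi(Y_t)$ cannot leave $\mathcal S$.

These two bounds keep $Y$ near $\mathcal D$, so both persist up to the horizon $e^{cN}$ of Theorem 3.1. For $R\ge R_1+1$, we obtain $\mathcal T\ge e^{cN}$ with probability tending to one.

### D.2 The Upper Bound

**Lemma D.1.** *There are $C_2>0$ and $n_1=O(\ell/\eta^2)$, depending on $R$, such that every calm initial state with $\phi_0\in K_R$ satisfies*
$$\mathbb P\big(\tau(K_R)\le n_1\big)\ge e^{-C_2N}.$$

*Proof.* Let $K=K_R\cap\{|x-\phi_0|\le\sqrt\ell\}$ and $\tau=\tau(K)$. For a large constant $\mu$, set
$$\Omega=\mu\,U(\phi_0)JU(\phi_0)^\top,\qquad y_k=\ell\,\Sigma(\phi_0)^+\Omega v_k,$$
where $+$ denotes the pseudoinverse. For small $r$, this pseudoinverse is bounded. The range of $\Sigma(\phi_0)$ is then the normal space, which contains the range of $\Omega$.

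Define a measure $\mathbb Q$ by multiplying the conditional law of $\xi_k$ by $1+\langle y_k,\xi_k\rangle$ for $k<\tau$. This is a probability density, because $\xi_k$ is bounded and centered and $y_k=O(\mu\ell s_k)$. Under $\mathbb Q$,
$$\begin{aligned}
\mathbb E_k\xi_k&=\Sigma(x_k)y_k=\ell\Omega v_k+O(\mu\ell^{3/2}s_k),\\
\mathbb E_k\xi_k\xi_k^\top&=\Sigma(x_k)+O(\mu\ell^2),\\
\mathbb E_k\,\partial\Phi(x_k)\xi_k&=O(\mu\ell s_k^2).
\end{aligned}$$
Thus (8) holds.

On the event of Lemma B.2, equation (11) and Lemma B.3(b) show that every complete window satisfies
$$a(\phi_{k+n})-a(\phi_k)=n\eta^2\big(g+O(r+\varepsilon+R/\mu)\big),\qquad g=(Gq)(x_*).$$
We have $g\ne0$ because $D>0$. With $r$ and $\varepsilon$ small and $\mu$ large, the error is at most $|g|/2$.

Let $n_1$ be the least multiple of $n$ with $n_1\eta^2|g|/2>2R\ell$. If $\tau>n_1$, then $a$ changes by more than $2R\ell$, which is impossible inside $K_R$. Hence $\tau\le n_1$. By Lemma B.2(i), the displacement up to $\tau$ is $O(\ell)$, so $\tau=\tau(K_R)$. The event $\mathcal A=\{\tau(K_R)\le n_1\}$ therefore has $\mathbb Q(\mathcal A)\ge1/2$.

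By $\log(1+u)\le u$ and Lemma B.1(a), the relative entropy over the first $n_1$ steps satisfies
$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)\le\mathbb E^{\mathbb Q}\sum_{k<n_1\wedge\tau}y_k^\top\Sigma(x_k)y_k\le C\mu^2(\mathcal E_0+n_1\delta)=O(N).$$
The data-processing inequality gives
$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)\ge\mathbb Q(\mathcal A)\log\frac1{\mathbb P(\mathcal A)}-\log2.$$
Combining the two bounds proves the lemma. ∎

Return to the run started at $x_0$, for which $\mathcal E_0=0$ and $\pi_0=0$. Let $K_0$ be a compact neighborhood of the closure of $\{X_t\}$ that contains $K_R$, and put $\tau_0=\tau(K_0)$.

Lemma B.1(a) gives $\mathbb E[s_k^2;\,k\le\tau_0]\le C\eta$. Unrolling (15) and bounding the martingale term in $L^2$ gives
$$\mathbb E\big[|\pi_k|;\,k\le\tau_0\big]\le C\ell^2/N+C\eta\le C'\ell^2/N.$$
By Markov's inequality, uniformly in $k$,
$$\mathbb P(k\le\tau_0,\ \text{state }k\text{ is not calm})\le CN^{-1/2}.$$

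Put $\bar{\mathcal T}=\mathcal T\wedge\tau_0$ and $k_j=\lceil t_1/\eta^2\rceil+jn_1$. The Markov property and Lemma D.1 give
$$\mathbb P(k_j<\bar{\mathcal T}\le k_{j+1})\ge e^{-C_2N}\big(\mathbb P(\bar{\mathcal T}>k_j)-CN^{-1/2}\big).$$
Summing over $j<j_*=\lceil e^{2C_2N}\rceil$ yields
$$\mathbb P(\bar{\mathcal T}>k_{j_*})\le e^{-C_2N}+CN^{-1/2}\to0.$$

It remains to exclude the event that $\tau_0<\mathcal T$ and $\tau_0\le k_{j_*}$. On this event, either $\phi_k$ leaves $K_0$ before step $k_0$, or $s_{\tau_0}>\ell$. The first alternative has vanishing probability by Theorem 3.3. By Lemma B.1(b) and $\ell^2/\eta=N/\ell$, the second has probability at most $Ck_{j_*}e^{-cN/\ell}\to0$.

Hence $\mathcal T\le k_{j_*}\le e^{CN}$ with probability tending to one. This completes the proof of Theorem 4.1. ∎

## E Details of the Regression Example

Let $Z=(\nabla f_1,\nabla f_2)$ be the matrix of Euclidean gradients. It has rank two on $\Gamma$, where
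$$H=ZZ^\top,\qquad\Sigma=Z\operatorname{diag}(1,4)Z^\top.$$
Assumptions 2.1 and 2.2 hold with $M=2$. In this appendix, subscripts on $x$ denote coordinates, and $w_i=x_i^2$. The equations of $\Gamma$ are
$$4w_1+2w_3+w_4=52,\qquad w_4=w_2+2w_3.$$

*Proof of Theorem 5.1(a).* The vectors $(1,-4,0,-4)$ and $(1,0,-1,-2)$ are orthogonal to $A_1$ and $A_2$. Gradient flow therefore conserves
$$\psi_1=\log\frac{x_1}{x_2^4x_4^4},\qquad\psi_2=\log\frac{x_1}{x_3x_4^2}.$$
Differentiate $\psi_i\circ\Phi=\psi_i$ twice and use $\Pi\Sigma=0$. Along the flow of $F_{\rm SGD}$, this gives $\dot\psi_i=\frac12\partial^2\psi_i[\Sigma]$. Since $(\Sigma_{jj}/w_j)_j=(16,4,20,5)$ in the coordinate basis,
$$\dot\psi_1=10,\qquad\dot\psi_2=7.$$

Suppose that $\psi_1$ and $\psi_2$ are bounded along a sequence in $\Gamma$. If $x_1\to0$, then $x_2x_4\to0$ and $x_3x_4^2\to0$. The second equation of $\Gamma$ then forces $x_2,x_3,x_4\to0$, contradicting the first. So $x_1$ is bounded below, and hence so are the other coordinates. The flow thus stays in a compact part of $\Gamma$ on bounded time intervals and is global.

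As $t\to\infty$, both $\psi_i$ diverge while $x_1$ stays bounded. Hence $x_2,x_3,x_4\to0$ and $w_1\to13$. The limit theorems quoted in Section 2 complete the proof. ∎

*Proof of Theorem 5.1(b).* Use the frame $U=Z(Z^\top Z)^{-1/2}$, for which $U^\top HU=Z^\top Z$. Then
$$a=\Big(8w_1-\tfrac12w_2,\ 4w_3-w_4\Big),\qquad h=8w_1+\tfrac12w_2+4w_3+w_4.$$
At $w=(1,16,8,32)$, we have $a=0$, $h=80$ and $U^\top\Sigma U=\operatorname{diag}(80,320)$. Thus $\sigma=200$ and $b=(-3/4,0)$.

The Euclidean gradients of $a_1$ and $a_2$ have Gram matrix $\operatorname{diag}(272,640)$. Their images under $Z^\top$ are $(64,-16)$ and $(64,192)$. Subtracting the normal components gives
$$G=\frac{64}5\begin{pmatrix}17&-1\\-1&10\end{pmatrix},$$
so Assumption 2.4 holds near $x_*$.

Comparing coefficients shows that $13h=3a_1-a_2+40f_1+16f_2$. By (4), $\bar F=-\frac54\nabla h$ at $x_*$. Therefore
$$q=\frac{(-15,5)}{52},\qquad b-q=\frac{(-24,-5)}{52},\qquad D=\frac{335}{52^2}>0.$$
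Substitution gives $p=\frac{16}5(31,2)$ and
$$Q(z)=\tfrac{16}5\big(31z_1^2-3z_1z_2-20z_2^2,\ \ 2z_1^2+30z_1z_2+5z_2^2\big).$$

The zeros of $Q^{\rm ang}$ are the unit vectors at which
$$z_1Q_2(z)-z_2Q_1(z)=\tfrac{16}5\big(2z_1^3-z_1^2z_2+8z_1z_2^2+20z_2^3\big)$$
vanishes. None has $z_2=0$. The cubic $2t^3-t^2+8t+20$ has a strictly positive derivative, so it has one real root, which is simple and negative. Since $p_1/p_2=31/2>0$, the direction of $p$ is not a zero.

Proposition 3.4(c) therefore applies. Here $\dim\Gamma=2$, so $|x-x_*|\le C|a(x)|$ on $\Gamma$ near $x_*$. The lower bound of Theorem 4.1, together with Theorem 3.1, gives the claim. ∎
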